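\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defi}{Definition}[section]
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[defi]{Example}
\newtheorem{rem}[defi]{Remark}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Lower Bounds for Estimating the Parameter of a U-Statistic from Strongly Mixing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The central limit theorem and the bootstrap of Dehling and Wendler \cite{dw} for U-statistics of strongly mixing data use a continuity condition on the kernel $h$ and a moment of the observations. Neither is needed under absolute regularity. We show that neither can be dropped, even if the U-statistic is replaced by an arbitrary estimator of $\theta=\iint h\,dF\,dF$. There is a $\{0,1\}$-valued kernel of Baire class two for which no estimator is consistent for all processes with a given geometric strong mixing rate. For bounded kernels of Baire class one, such an estimator exists.

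We also find exact minimax rates. Consider bounded kernels with modulus of continuity $(\log\frac1\epsilon)^{-s}$ and observations with tail bound $(\log x)^{-\gamma}$, and put $\nu=\min\{s,2\gamma\}$. For the worst such kernel, the minimax rate is $(\log n)^{-2\nu}$ under every polynomial mixing rate, and $n^{-\min\{1/2,\tau\nu\}}$ if $\alpha(k)\le A\exp(-bk^\tau)$ with $0<\tau\le1$. The U-statistic attains these rates. Our lower bounds also limit the length of confidence intervals, however they are constructed.
\end{abstract}

\section{Lower Bounds for Estimators}

Let $(X_t)_{t\in\mathbb Z}$ be a stationary real sequence with marginal distribution $F$, and let $h:\mathbb R^2\to\mathbb R$ be a symmetric measurable kernel. All kernels in this paper are bounded. The standard estimator of $\theta=\iint h\,dF\,dF$ is the U-statistic
\[
U_n(h)=\frac{2}{n(n-1)}\sum_{1\le i<j\le n}h(X_i,X_j)=\theta+\frac2n\sum_{i=1}^nh_1(X_i)+U_n(h_2).
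\]
The second expression is Hoeffding's decomposition, with $h_1(x)=\int h(x,y)\,dF(y)-\theta$ and the degenerate part $h_2(x,y)=h(x,y)-h_1(x)-h_1(y)-\theta$.

For absolutely regular data, boundedness of $h$ is enough. The U-statistic is consistent (Aaronson et al.\ \cite{aar}), and by Yoshihara's inequality \cite{yosh} its error is of order $n^{-1/2}$, uniformly in $F$, if the mixing coefficients have a given summable bound. We work with the weaker condition of strong mixing.

\begin{defi}
The strong mixing coefficients are
\[
\alpha(k)=\sup\big\{|P(B\cap B')-P(B)P(B')|:\ B\in\sigma(X_t,t\le0),\ B'\in\sigma(X_t,t\ge k)\big\}.
\]
A mixing rate is a sequence $a$ of one of the following two types, where $A,b,\rho>0$ and $0<\tau\le1$. To each type we attach a function $\Psi$:
\begin{align*}
\mathrm{(P)}\qquad a(k)&=Ak^{-\rho}, & \Psi(n)&=(\log n)^2,\\
\mathrm{(E)}\qquad a(k)&=A\exp(-bk^\tau), & \Psi(n)&=n^\tau.
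\end{align*}
$\mathcal M(a)$ is the set of laws of stationary real sequences with $\alpha(k)\le a(k)$ for all $k\ge1$.
\end{defi}

Dehling and Wendler \cite[Theorem 1.8]{dw} proved that $\sqrt n(U_n(h)-\theta)$ is asymptotically normal under (P) with $\rho$ large enough. They assume in addition that $h$ is $\mathcal P$-Lipschitz-continuous, which holds for all Lipschitz kernels, and that $E|X_1|^\gamma<\infty$ for some $\gamma>0$. Both assumptions enter through Bradley's coupling \cite{brad}. Later results under strong mixing also restrict the kernel, by a variation condition \cite{lil,bk}, by conditions of bounded variation type \cite{bz}, or through its Fourier transform \cite{shw}. Giraudo \cite{gir} has recently raised the question of corresponding conditions for kernels of higher order.

The known negative results concern particular methods. Dehling \cite{deh} showed that the coupling available under absolute regularity does not extend to strong mixing. The examples in \cite{aar,dgv} show that $U_n(h)$ can fail to converge to $\theta$ for ergodic data. One might still hope to avoid the two extra assumptions by smoothing the kernel, omitting pairs, or using a different estimator altogether. Results that exclude all estimators are known for other problems, such as density estimation from ergodic data (Adams and Nobel \cite{an}), but there no mixing rate is prescribed. We know of no earlier result of this kind for $\theta$ under strong mixing.

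An \emph{estimator} is any sequence of measurable functions $T_n$ of $X_1,\dots,X_n$ and of independent auxiliary randomness. It may use full knowledge of the kernel and of the class of processes.

\begin{thm}\label{thm1}
\begin{enumerate}
\item[(a)] There is a kernel $h$, the indicator of a $G_\delta$ subset of $[0,1]^2$, with the following property. For every mixing rate $a$ and every estimator, there is a $[0,1]$-valued process with law $P\in\mathcal M(a)$ and
\[
\limsup_{n\to\infty}P\big[|T_n-\theta|\ge\tfrac12\big]\ge\tfrac12 .
\]
\item[(b)] If a bounded kernel is a pointwise limit of continuous functions, then for every mixing rate $a$ there is an estimator with $E|T_n-\theta|\to0$ for all $P\in\mathcal M(a)$.
\end{enumerate}
\end{thm}

The kernel in (a) is of Baire class two, and by (b) this is the lowest possible class. For continuous kernels, the obstruction takes the form of a slow rate.

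\begin{defi}
Let $\omega:[0,\infty)\to[0,1]$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(1)>0$. Let $G:[1,\infty)\to(0,1]$ be nonincreasing with limit $0$. We denote by $\mathcal H(\omega)$ the set of kernels with
\[
|h|\le1,\qquad |h(x,y)-h(x',y)|\le\omega(|x-x'|)\quad\text{for all }x,x',y,
\]
and by $\mathcal M(a,G)$ the set of $P\in\mathcal M(a)$ with $P[|X_1|>x]\le G(x)$ for all $x\ge1$. Put
\[
r(R)=\omega(1/R)+G(R)^2,\qquad R\ge1.
\]
\end{defi}

\begin{thm}\label{thm2}
Let $a$ be a mixing rate and assume
\begin{equation}\label{reg}
\limsup_{R\to\infty}r(R^2)/r(R)<1 .
\end{equation}
There are a kernel $h\in\mathcal H(\omega)$ and constants $c,C>0$ such that, with $\delta_n=c\,r(e^{C\Psi(n)})$, every estimator satisfies
\[
\liminf_{n\to\infty}\ \sup_{P\in\mathcal M(a,G)}P\big[|T_n-\theta|\ge\delta_n\big]\ge\tfrac12 .
\]
Moreover, for every estimator there is a single $P\in\mathcal M(a,G)$ with
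\[
\limsup_{n\to\infty}P\big[|T_n-\theta|\ge\delta_n\big]\ge\tfrac12 .
\]
\end{thm}

The last statement concerns a fixed process, so it can be compared directly with a central limit theorem. In the next two examples, (P) holds with an arbitrarily large $\rho$, and $0<\zeta<\frac12$.

\begin{exa}[The moment condition]\label{ex1}
Take $\omega(\epsilon)=\min\{\epsilon,1\}$ and $G(x)=\exp(-(\log x)^\zeta)$. The kernel is bounded and Lipschitz, and $\log(1+|X_1|)$ has moments of all orders. Here $\delta_n=n^{-o(1)}$. So for every estimator there is a process in the class for which $n^{c}(T_n-\theta)$ is not tight for any $c>0$.
\end{exa}

\begin{exa}[The continuity condition]\label{ex2}
Take $G(x)=e^{-x}$, and $\omega(\epsilon)=\exp(-(\log\frac1\epsilon)^\zeta)$ for small $\epsilon$. Now $X_1$ has all moments and the kernel is bounded and uniformly continuous. Again $\delta_n=n^{-o(1)}$, with the same conclusion.
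\end{exa}

\section{Optimal Rates and the Bootstrap}

The following upper bounds show that the function $\Psi$ in Theorem \ref{thm2} has the right order.

\begin{thm}\label{thm3}
There are $c,C>0$, depending only on $a$, such that for all $h\in\mathcal H(\omega)$, $P\in\mathcal M(a,G)$ and $n\ge2$,
\begin{align*}
E|U_n(h)-\theta|&\le C\Big(n^{-c}+r\big(e^{c\Psi(n)}\big)\Big)&&\text{under \textup{(P)}},\\
E|U_n(h)-\theta|&\le C\Big(n^{-1/2}+\frac1n\sum_{k=1}^n r\big(e^{c\Psi(k)}\big)\Big)&&\text{under \textup{(E)}}.
\end{align*}
\end{thm}

We measure the difficulty of the problem by the minimax risk for the worst kernel,
\[
\mathcal R_n=\sup_{h\in\mathcal H(\omega)}\ \inf_{T_n}\ \sup_{P\in\mathcal M(a,G)}E|T_n-\theta| .
\]

\begin{cor}\label{cor1}
\begin{enumerate}
\item[(a)] Let $\omega(\epsilon)\sim c_1(\log\frac1\epsilon)^{-s}$ as $\epsilon\to0$ and $G(x)\sim c_2(\log x)^{-\gamma}$ as $x\to\infty$, where $c_1,c_2,s,\gamma>0$. With $\nu=\min\{s,2\gamma\}$,
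\[
\mathcal R_n\asymp(\log n)^{-2\nu}\ \text{ under \textup{(P)}},\qquad
\mathcal R_n\asymp n^{-\min\{1/2,\,\tau\nu\}}\ \text{ under \textup{(E)}},
\]
and $U_n(h)$ attains these rates.
\item[(b)] Assume \textup{(E)} in the setting of (a). If $\tau\nu>\frac12$, then $\sqrt n(U_n(h)-\theta)$ has a centered, possibly degenerate, normal limit for all $h\in\mathcal H(\omega)$ and $P\in\mathcal M(a,G)$. If $\tau\nu<\frac12$, there is an $h\in\mathcal H(\omega)$ for which no estimator makes $\sqrt n(T_n-\theta)$ tight for every $P\in\mathcal M(a,G)$.
\item[(c)] Assume \textup{(P)} and \eqref{reg}. Then $\mathcal R_n=O(n^{-c})$ for some $c>0$ if and only if $r(R)=O\big(\exp(-c'\sqrt{\log R})\big)$ for some $c'>0$.
\end{enumerate}
\end{cor}

Under geometric mixing, the critical logarithmic exponents are thus $s=\frac12$ for the kernel and $\gamma=\frac14$ for the tails.

Under the assumptions of \cite{dw}, the circular block bootstrap is consistent \cite[Theorem 2.1]{dw}. It gives confidence intervals for $\theta$ of length $O_P(n^{-1/2})$ whose asymptotic coverage is at least the nominal level. (Add $n^{-1/2}$ on each side to allow for a vanishing limit variance.) B\"ucher and Kojadinovic \cite{bk} construct intervals from a multiplier bootstrap. In the situation of Examples \ref{ex1} and \ref{ex2}, no resampling scheme can give valid intervals of this length.

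\begin{cor}\label{cor2}
Take $h$, $\delta_n$ and $\mathcal M(a,G)$ from Theorem \ref{thm2}, and let $0\le\eta<\frac12$. Let $I_n$ be intervals computed from $X_1,\dots,X_n$ and auxiliary randomness, with $\liminf_nP[\theta\in I_n]\ge1-\eta$ for each $P$ in the class. Then for some $P$ in the class,
\[
\limsup_{n\to\infty}P\big[\operatorname{length}(I_n)\ge2\delta_n\big]\ge\tfrac12-\eta .
\]
The same holds for the kernel of Theorem \ref{thm1}(a), with the class $\mathcal M(a)$ and $\delta_n=\frac12$.
\end{cor}

\begin{rem}
The constants multiplying $\Psi$ in Theorems \ref{thm2} and \ref{thm3} differ. This does not affect Corollary \ref{cor1}. But under (P) we determine only when some polynomial rate is possible, not when the rate $n^{-1/2}$ is.
\end{rem}

\section{Auxiliary Results}

\subsection{Indistinguishable Strongly Mixing Processes}

Let $\F$ be the field with two elements. On $\F^M\times\F^M$ we use the symplectic form
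\[
\big\langle(z,y),(z',y')\big\rangle=z\cdot y'+z'\cdot y .
\]
It is symmetric, and we read its values as the real numbers $0$ and $1$. For every symmetric matrix $\Lambda$, it vanishes on all pairs of points of the graph $\{(z,\Lambda z)\}$. We will construct a process that stays on one such graph for a long time, although its marginal distribution is spread over all of them. The difficulty is to prevent the past and the future from extracting common information about $\Lambda$.

The tool for this is the following covariance inequality. It is a variant of the leftover hash lemma for subset sums, see Impagliazzo and Naor \cite{in}.

\begin{lem}\label{mask}
Let $V$ be either $\F^M$, with $Q(g)=g$, or the space of symmetric $M\times M$ matrices over $\F$, with $Q(g)=gg^T$. Let $u\in V$, $g_1,\dots,g_d\in\F^M$ and $\sigma_1,\dots,\sigma_d\in\F$ be independent and uniform. Then for all $[0,1]$-valued functions $f$ and $f'$,
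\[
\Big|\cov\Big[f\Big(u+\sum_{i=1}^d\sigma_iQ(g_i),\,g_1,\dots,g_d\Big),\,f'(u)\Big]\Big|\le(3/4)^{d/2}.
\]
\end{lem}

The next lemma is the main step towards both lower bounds.

\begin{lem}\label{block}
Let $a$ be a mixing rate. There are $m_0\ge1$ and $c>0$ such that for every integer $m\ge m_0$ and $M=2^m$, there exist an integer $n_m$ with $\Psi(n_m)\ge c\,2^m$ and a stationary sequence $\xi_t=(z_t,y_t)$ in $\F^M\times\F^M$ with these properties:
\begin{enumerate}
\item[(i)] Its mixing coefficients satisfy $\alpha(k)\le\frac18e^{-m/8}a(k)$ for all $k\ge1$.
\item[(ii)] For independent copies $\xi,\xi'$ of $\xi_0$, we have $\theta_m:=P[\langle\xi,\xi'\rangle=1]\ge\frac14$.
\item[(iii)] If $\Lambda$ is a uniform symmetric matrix independent of $(z_t)$, the laws of $(\xi_t)_{1\le t\le n_m}$ and $(z_t,\Lambda z_t)_{1\le t\le n_m}$ have total variation distance at most $e^{-m}$.
\end{enumerate}
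\end{lem}

\subsection{Bounds for Many Sample Means}

Write $F_n$ for the empirical distribution and $Ff=\int f\,dF$. Under (P), a union bound controls only polynomially many sample means. To match Lemma \ref{block}, we need $\exp(c(\log n)^2)$ of them. The first of the next two lemmas uses Broder's description \cite{bro} of the overlap of two sets by a random ordering. The second uses the rank of a binary tree and the associated count of leaves, as in Ehrenfeucht and Haussler \cite{eh}.

\begin{lem}\label{jac}
Let $S,S'$ be random subsets of $\{1,\dots,K\}$ whose $\sigma$-fields have strong mixing coefficient at most $\alpha$. If $P[y\in S']\le\delta$ for all $y$, then, with $0/0=0$,
\[
E\,\frac{|S\cap S'|}{|S\cup S'|}\le\delta+4\alpha .
\]
\end{lem}

\begin{lem}\label{max}
Under \textup{(P)} there are $c,C>0$, depending only on $A$ and $\rho$, such that for all $P\in\mathcal M(a)$, all $K\le\exp(c(\log n)^2)$ and all measurable $f_1,\dots,f_K:\mathbb R\to[-1,1]$,
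\[
E\max_{y\le K}|F_nf_y-Ff_y|\le Cn^{-c}.
\]
\end{lem}

\section{Proofs}

The lemmas are proved in Section 4.1 and the results of Sections 1 and 2 afterwards. Constants $c,C$ may change from line to line. We repeatedly use the standard inequality $|\cov[Y,Z]|\le4\alpha\|Y\|_\infty\|Z\|_\infty$, where $\alpha$ is the mixing coefficient between $Y$ and $Z$.

\subsection{Auxiliary Results}

\begin{proof}[Proof of Lemma \ref{mask}]
For a nonzero linear form $\ell$ on $V$, the map $g\mapsto\ell(Q(g))$ is a nonzero multilinear polynomial of degree at most two. Fix all coordinates outside a monomial of highest degree. At least one of the at most four remaining points gives the value $1$. Hence $P[\chi(Q(g_i))=1]\le\frac34$ for every nontrivial character $\chi$ of $V$.

The variable $v=u+\sum_i\sigma_iQ(g_i)$ is uniform and independent of $(\sigma_i,g_i)_{i\le d}$. Expand $f'-Ef'(u)=\sum_{\chi\ne1}b_\chi\chi$, so that $\sum b_\chi^2\le1$. Averaging over the $\sigma_i$ shows that the covariance equals
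\[
E\Big[f(v,g_1,\dots,g_d)\sum_{\chi\ne1}b_\chi\,\chi(v)\prod_{i=1}^d\one_{\{\chi(Q(g_i))=1\}}\Big].
\]
By orthogonality of the characters, the sum has second moment at most $(3/4)^d$. The Cauchy--Schwarz inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{block}]
\emph{Parameters.} Put $\varphi(k)=1+\log_2k$ under (P) and $\varphi(k)=k^\tau$ under (E). For a large constant $B$, depending only on $a$, let
\[
d_j=\lceil B\varphi(2^j)\rceil+m,\qquad j\ge0 .
\]
Then $j+1\le d_j\le d_{j+1}\le2d_j$. Let $J$ be the largest integer with $\Psi(2^J)\le c_02^m$. We have
\[
\sum_{j=0}^Jd_j\le CB\Psi(2^J)+(m+1)(J+1),\qquad J=O(2^{m/2}).
\]
So for small $c_0$ and large $m$,
\begin{equation}\label{dim}
9\sum_{j=0}^Jd_j+2\le M .
\end{equation}
Put $n_m=2^{J-3}$. Then $\Psi(n_m)\ge c\Psi(2^{J+1})\ge cc_02^m$ for large $m$.

\emph{Construction.} For each level $j=0,\dots,J$, take an independent Poisson process on $\mathbb R$ of intensity $32d_j2^{-j}$, and call its points ticks. At each tick an independent uniform vector $g\in\F^M$ is born. It dies $9d_j$ ticks of the same level later. Thus the vectors of level $j$ alive at time $t$ are those born at the last $9d_j$ ticks up to $t$, and they die in their order of birth. Vectors born at different ticks are regarded as different variables. Each vector $g$ of level $J$ also carries an independent fair bit $\sigma_g$.

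For $t\in\mathbb Z$, let $W_t$ be the span of the vectors of all levels alive at $t$. Let $z_t$ be uniform on $W_t^\perp$, generated as a fixed function of the subspace $W_t$ and an independent uniform variable $u_t$. Let $\Lambda_0$ be a uniform symmetric matrix, independent of everything so far. Define $\Lambda_t$ by
\[
\Lambda_t+\Lambda_{t'}=\sum_{g\text{ of level $J$ dying in }(t,t']}\sigma_g\,gg^T\qquad(t<t'),
\]
and put $\xi_t=(z_t,\Lambda_tz_t)$. Each $\Lambda_t$ is uniform and independent of the ticks, vectors, bits and $(u_s)_{s\in\mathbb Z}$. Hence $(\xi_t)$ is stationary. Note that
\begin{equation}\label{inv}
gg^Tz_t=0\quad\text{whenever $g$ is alive at time $t$.}
\end{equation}
For a Poisson variable $N$ with mean $\mu$, we will use $P[N\ge2\mu]\le e^{-\mu/3}$ and $P[N\le\mu/2]\le e^{-\mu/8}$.

\emph{Proof of (ii).} By \eqref{dim}, $P[z_0=0]\le\frac14$. Given $z_0\ne0$, the vector $\Lambda_0z_0$ is uniform on $\F^M$. Therefore $\theta_m=\frac12P[z_0\ne0]^2\ge\frac14$.

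\emph{Proof of (iii).} Let $n=n_m$. The number of ticks of level $J$ in $(1,n]$ has mean at most $4d_J$, so it is at most $8d_J$ with probability at least $1-e^{-m}$. On this event, for $1\le t\le n$, every vector of level $J$ that dies in $(t,n]$ is alive at $t$. By \eqref{inv}, $\xi_t=(z_t,\Lambda_nz_t)$ for all these $t$. Since $\Lambda_n$ is uniform and independent of $(z_t)$, (iii) follows.

\emph{Proof of (i).} Fix $k\ge1$. Let $Y$ and $Z$ be indicators of events determined by $(\xi_t)_{t\le0}$ and $(\xi_t)_{t\ge k}$, respectively. The conditional mean of $Y$ given all ticks depends only on the ticks up to time $0$. That of $Z$ depends only on the ticks after $k$, because the vectors alive at $k$, their bits and $\Lambda_k$ are independent and uniform whatever the ticks are. These two conditional means are independent, so
\begin{equation}\label{cond}
\cov[Y,Z]=E\cov[Y,Z\mid\text{ticks}].
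\end{equation}

Let $i=\lfloor\log_2k\rfloor$. Call the ticks good if the following conditions hold.
\begin{itemize}
\item[(G1)] Every level $j\le\min\{i,J\}$ has at least $16d_i$ ticks in $(0,k]$.
\item[(G2)] For $i\le j<J$, the interval $(k,k+2^{j-3}]$ contains at most $8d_j$ ticks of level $j$ and at least $d_{j+1}$ ticks of level $j+1$.
\end{itemize}
The means in (G1) are at least $32d_i$, since $d_j2^{-j}$ is nonincreasing. The means in (G2) are $4d_j$ and $2d_{j+1}$. So the ticks fail to be good with probability at most
\begin{equation}\label{bad}
(i+1)e^{-4d_i}+2\sum_{j\ge i}e^{-d_j/4}.
\end{equation}

Fix good ticks. Let $\mathcal T$ be the set of vectors of level $J$ that are alive at some time in $[0,k]$, and put
\begin{equation}\label{plus}
\Lambda^+=\Lambda_0+\sum_{g\in\mathcal T}\sigma_g\,gg^T .
\end{equation}
We regard $Y$ and $Z$ as functions of the following independent variables: the vectors, the bits, the $u_t$ and $\Lambda^+$. For $t\ge k$, \eqref{inv} gives
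\[
\Lambda_tz_t=\Big(\Lambda^++\sum_{g\text{ of level $J$, born after $k$, dead at $t$}}\sigma_g\,gg^T\Big)z_t .
\]
Consequently:
\begin{itemize}
\item $Z$ depends on the vectors alive at $k$ only through the spaces $W_t$, $t\ge k$. It does not depend on their bits, nor on vectors that have died by time $k$ or their bits.
\item $Y$ depends on $\Lambda^+$, on the vectors dying after time $0$ and on their bits only through $\Lambda_0$, given by \eqref{plus}, and the spaces $W_t$, $t\le0$.
\end{itemize}
So the only variables that $Y$ and $Z$ can share are $\Lambda^+$ and the vectors alive at $k$.

To \emph{split} a variable means to give $Y$ and $Z$ independent copies of it. This preserves $EY$ and $EZ$, and once no variable is shared we have $E[YZ]=EY\,EZ$. We bound the change of $E[YZ]$ in each split by Lemma \ref{mask}, conditioning on all variables that do not appear in that lemma. There are two kinds of split.
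\begin{itemize}
\item[(S1)] Suppose one of the two functions is unchanged when any linear combination of $d$ other vectors is added to the vector $g$, and the other function does not depend on these $d$ vectors. Inserting independent fair coefficients, we see that splitting $g$ changes $E[YZ]$ by at most $(3/4)^{d/2}$.
\item[(S2)] Suppose $Z$ does not depend on $d$ of the vectors that $Y$ uses in \eqref{plus}. Their bits enter $Y$ only through $\Lambda_0$, so splitting $\Lambda^+$ changes $E[YZ]$ by at most $(3/4)^{d/2}$. After this split, the matrix $\Lambda_0$ used by $Y$ is uniform and independent of all the other variables. We take it as a variable in place of $Y$'s copy of $\Lambda^+$. From then on, $Y$ depends on the vectors dying after time $0$ only through the $W_t$, $t\le0$.
\end{itemize}

By (G1), in each level $j\le\min\{i,J\}$ all vectors alive at $k$ were born after time $0$. If $j<J$, none of them is shared. If $i\ge J$, apply (S2) with $d_i$ vectors of level $J$ that die in $(0,k]$. After that nothing is shared.

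If $i<J$, we proceed upwards through $j=i,\dots,J-1$. Suppose that no vector of level at most $j$ is shared. We make three moves.
\begin{enumerate}
\item By (G2), among the vectors alive at $k$, the $d_{j+1}$ oldest of level $j+1$ die before any of the $d_j$ youngest of level $j$. Adding a combination of the latter to one of the former changes no $W_t$ with $t\ge k$. Also, $Y$ does not depend on $Z$'s vectors of level $j$. So we split these $d_{j+1}$ oldest vectors one at a time, using (S1) for $Z$ with $d=d_j$.
\item If $j+1=J$, we split $\Lambda^+$ by (S2), using $Y$'s copies of the $d_J$ vectors just split.
\item Consider the $d_{j+1}$ oldest vectors of level $j+1$ alive at time $0$. Each has either died by time $k$ or been split in move 1, so $Z$ does not depend on $Y$'s copies of them. Any vector $g$ of level $j+1$ that is still shared is alive at time $0$ and younger than these. Hence they are all alive at every time $t\le0$ at which $g$ is alive. We split all such $g$ one at a time, using (S1) for $Y$ with $d=d_{j+1}$.
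\end{enumerate}
Now no vector of level $j+1$ is shared. This stage has at most $9d_{j+1}+1\le19d_j$ splits, each costing at most $(3/4)^{d_j/2}$. After the last stage nothing is shared.

In both cases, for good ticks,
\[
|\cov[Y,Z\mid\text{ticks}]|\le\sum_{j\ge i}19d_j(3/4)^{d_j/2}.
\]
We combine this with \eqref{cond} and \eqref{bad}. Since $\frac12\log\frac43>\frac18$ and $\varphi(2^j)\ge\varphi(k)/2$ for $j\ge i$, we get, with an absolute constant $C$,
\[
\alpha(k)\le C\sum_{j\ge i}e^{-d_j/8}\le Ce^{-m/8}e^{-B\varphi(k)/32}\sum_{j\ge0}e^{-B\varphi(2^j)/16}.
\]
The last sum tends to $0$ as $B\to\infty$. So (i) holds if $B$ is large enough.
\end{proof}

\begin{proof}[Proof of Lemma \ref{jac}]
Fix an ordering of $\{1,\dots,K\}$. Let $\pi(S)$ be the first element of $S$, with $\pi(\emptyset)=0$. Let $\varepsilon_1,\dots,\varepsilon_K$ be independent fair signs and $\varepsilon_0=0$. Taking the covariance for fixed signs,
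\[
P[\pi(S)=\pi(S')\ne0]=\sum_{y=1}^KP[\pi(S)=y]\,P[\pi(S')=y]+E_\varepsilon\cov\big[\varepsilon_{\pi(S)},\varepsilon_{\pi(S')}\big]\le\delta+4\alpha .
\]
The event on the left occurs exactly when the first element of $S\cup S'$ lies in $S\cap S'$. Averaging over all orderings proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{max}]
We may assume that $\rho\le\frac12$ and that $n$ is large. Let $\eta=n^{-\rho/10}$, and define $J$ by $2^J\le\eta^{-1/2}<2^{J+1}$. Divide the sample into $2^{J+1}$ consecutive blocks of length $l=\lfloor n2^{-J-1}\rfloor\ge\sqrt n$. The observations left over contribute $O(n^{-1/2})$. We treat the odd blocks; the even blocks are handled identically.

View the odd blocks, in their natural order, as the leaves of a complete binary tree of height $J$. A leaf is bad for $y$ if the mean of $f_y$ over this block differs from $Ff_y$ by more than $\eta$. This mean has variance at most $Cl^{-\rho}\le C\eta^5$, so a leaf is bad for $y$ with probability at most $C\eta^3$.

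For each $y$, give bad leaves rank $1$ and other leaves rank $0$. An inner node has rank $p+1$ if both its children have rank $p\ge1$. Otherwise it has the larger of their ranks. Let $S_{v,p}$ be the set of $y$ for which the node $v$ has rank at least $p$. If $v$ has children $v',v''$ and $p\ge1$, then
\begin{equation}\label{rec}
S_{v,p+1}=S_{v',p+1}\cup S_{v'',p+1}\cup(S_{v',p}\cap S_{v'',p}).
\end{equation}
The sets $S_{v',p}$ and $S_{v'',p}$ have mixing coefficient at most $\alpha(l)\le A\eta^5$, and $P[y\in S_{v'',p}]\le C2^J\eta^3\le C\eta^{5/2}$. By Lemma \ref{jac}, Markov's inequality and a union bound, outside an event of probability $CJ\eta$ we have
\[
|S_{v',p}\cap S_{v'',p}|\le\eta\,|S_{v',p}\cup S_{v'',p}|\quad\text{for all inner nodes $v$ and }1\le p\le J .
\]
Induction on the height $j$ of $v$ in \eqref{rec} then gives $|S_{v,p+1}|\le K4^j\eta^p$ for $0\le p\le J$. Take $p=\lfloor J/4\rfloor$. Both $J$ and $\log(1/\eta)$ are of order $\log n$, so $K4^J\eta^p<1$ if $c$ is small. Hence the root has rank at most $p$ for every $y$.

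A node of height $j$ and rank at most $p$ has at most $\sum_{0\le i<p}\binom ji$ bad leaves below it. This follows by induction from Pascal's rule, since for $p\ge1$ one of its children has rank at most $p-1$. By Hoeffding's bound for the binomial distribution, the proportion of bad leaves is thus at most $e^{-J/8}$ for every $y$. The expected maximal deviation of the mean over the odd blocks is therefore at most $\eta+2e^{-J/8}+CJ\eta\le Cn^{-c}$.
\end{proof}

\subsection{Lower Bounds for Estimators}

Both lower bounds use one family of processes. Take independent sequences $\xi^{(m)}_t=(z^{(m)}_t,y^{(m)}_t)$, $m\ge m_0$, from Lemma \ref{block}. For a set $D\subset\{m_0,m_0+1,\dots\}$ and fixed symmetric matrices $\Lambda=(\Lambda^{(m)})_{m\ge m_0}$, put
\[
V^{(m)}_t=\begin{cases}
0,&1\le m<m_0,\\
\xi^{(m)}_t,&m\in D,\\
(z^{(m)}_t,\Lambda^{(m)}z^{(m)}_t),&\text{otherwise.}
\end{cases}
\]
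The stationary sequence $V_t=(V^{(m)}_t)_{m\ge1}$ has three properties.
\begin{itemize}
\item[(V1)] It satisfies $\alpha(k)\le a(k)$. Indeed, $V_t^{(m)}$ is a function of $\xi_t^{(m)}$, the mixing coefficients of a countable family of independent sequences are at most the sum of the individual ones \cite[Theorems 5.1 and 5.2]{surv}, and $\sum_{m\ge1}e^{-m/8}\le8$.
\item[(V2)] For independent copies $V,V'$ of $V_0$, the variables $\langle V^{(m)},V'^{(m)}\rangle$ are independent. Their mean is $\theta_m\ge\frac14$ if $m\in D$, and $0$ otherwise.
\item[(V3)] Let $Q_D$ be the law obtained by choosing the $\Lambda^{(m)}$ independently and uniformly. If $n_m\ge n$ for all $m\in D\triangle D'$, then the laws of $(V_1,\dots,V_n)$ under $Q_D$ and $Q_{D'}$ have total variation distance at most $\sum_{m\in D\triangle D'}e^{-m}$.
\end{itemize}

For $v=(v^{(m)})_{m\ge1}$, concatenate the coordinates of $v^{(1)},v^{(2)},\dots$ to a binary sequence $(b_i)$, and set $\iota(v)=\sum_i2b_i3^{-i}$. This is a homeomorphism onto the Cantor set $\mathcal C$. The first $m$ components use fewer than $2^{m+2}$ digits. So if $v$ and $v'$ first differ in component $m$, then
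\begin{equation}\label{dist}
|\iota(v)-\iota(v')|\ge1/R_m,\qquad R_m:=3^{2^{m+2}} .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}]
(a) Let $h$ be the indicator of the $G_\delta$ set
\[
\big\{(\iota(v),\iota(v')):\ \langle v^{(m)},v'^{(m)}\rangle=1\text{ for infinitely many }m\big\}.
\]
It does not depend on $a$. Let $P_{D,\Lambda}$ be the law of $X_t=\iota(V_t)$, which lies in $\mathcal M(a)$ by (V1). By (V2) and the Borel--Cantelli lemma, $\theta=0$ if $D$ is finite and $\theta=1$ if $D$ is infinite.

We use a diagonal argument of the kind familiar from ergodic problems \cite{an}. Suppose that $\limsup_nP_{D,\Lambda}[|T_n-\theta|\ge\frac12]<\frac12$ for all $D$ and $\Lambda$. By the reverse Fatou lemma,
\begin{equation}\label{contra}
\limsup_{n\to\infty}Q_D\big[|T_n-\theta|\ge\tfrac12\big]<\tfrac12\quad\text{for every }D .
\end{equation}
Start with $D_0=\emptyset$ and $N_0=1$. Given the finite set $D_{i-1}$, use \eqref{contra} to choose $N_i>N_{i-1}$ with $Q_{D_{i-1}}[T_{N_i}<\frac12]\ge\frac12$. Then choose $m_i>m_{i-1}$ with $n_{m_i}\ge N_i$, and put $D_i=D_{i-1}\cup\{m_i\}$. For $D=\bigcup_iD_i$, (V3) gives
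\[
Q_D\big[T_{N_i}<\tfrac12\big]\ge\tfrac12-\sum_{m\ge m_i}e^{-m}\longrightarrow\tfrac12 .
\]
Since $\theta=1$ for this $D$, we have a contradiction to \eqref{contra}.

(b) Truncate the approximating continuous functions, approximate the $m$th one within $1/m$ by a polynomial on $[-m,m]^2$, and set it to zero outside this square. This gives uniformly bounded functions $p_m\to h$, each a finite sum of products $f(x)f'(y)$ of bounded functions. By the covariance inequality, $E|F_nf-Ff|\le\|f\|_\infty\epsilon_n$, where $\epsilon_n\to0$ depends only on $a$. Hence
\[
E\Big|\iint p_m\,dF_n\,dF_n-\iint p_m\,dF\,dF\Big|\le C_m\epsilon_n
\]
on all of $\mathcal M(a)$. Choose $m(n)\to\infty$ with $C_{m(n)}\epsilon_n\to0$, and let $T_n=\iint p_{m(n)}\,dF_n\,dF_n$. By dominated convergence, $\iint p_m\,dF\,dF\to\theta$ for every $F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
\emph{The kernel.} Put $w_m=\omega(1/R_m)-\omega(1/R_{m+1})$. Component $m$ takes values in a set of $K_m=2^{2^{m+1}}$ elements. Let $\iota_m$ be a bijection from this set onto $\mathcal I_m=\{K_m,\dots,2K_m-1\}$. The sets $\mathcal I_m$ are disjoint, and $\mathcal I_m\subset[2,R_m]$. For points of $\mathcal S=\mathcal C\cup\bigcup_m\mathcal I_m$, define
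\[
h\big(\iota(v),\iota(v')\big)=\sum_{m\ge1}w_m\langle v^{(m)},v'^{(m)}\rangle,\qquad
h\big(\iota_m(\xi),\iota_m(\xi')\big)=\omega(1)\langle\xi,\xi'\rangle,
\]
and $h=0$ on the rest of $\mathcal S^2$. Then $0\le h\le\omega(1)$.

On $\mathcal S$ we have $|h(x,y)-h(x',y)|\le\omega(|x-x'|)$. For $x,x'\in\mathcal C$, this follows from \eqref{dist} and $\sum_{m'\ge m}w_{m'}=\omega(1/R_m)$. All other distinct $x,x'$ have distance at least $1$. So $h$ is $1$-Lipschitz on $\mathcal S^2$ for the metric $\omega(|x-x'|)+\omega(|y-y'|)$. Extend it to a $1$-Lipschitz function on $\mathbb R^2$ by McShane's formula, truncate to $[0,1]$ and symmetrize. The result lies in $\mathcal H(\omega)$.

\emph{The processes.} Enlarge $m_0$ so that $G(R_{m_0})\le\frac12$. For $m\ge m_0$, put $q_m=G(R_m)-G(R_{m+1})$, and let $q_*=1-G(R_{m_0})\ge\frac12$. Independently for each $t$, and independently of $(V_t)$, let
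\[
X_t=\iota(V_t)\text{ with probability }q_*,\qquad X_t=\iota_m(V^{(m)}_t)\text{ with probability }q_m .
\]
For $x\ge1$, we have $P[|X_1|>x]\le\sum_{m:R_m>x}q_m\le G(x)$. Together with (V1), this shows that the law $P_{D,\Lambda}$ of $(X_t)$ is in $\mathcal M(a,G)$. By (V2),
\[
\theta=\sum_{m\in D}\Delta_m,\qquad\Delta_m=\big(q_*^2w_m+\omega(1)q_m^2\big)\theta_m .
\]
As $R_{m+1}=R_m^2$, condition \eqref{reg} gives a $\kappa>0$ such that for large $m$,
\[
2\kappa\,r(R_m)\le r(R_m)-r(R_{m+1})\le w_m+2G(R_m)q_m\le w_m+\kappa\,r(R_m)+q_m^2/\kappa .
\]
Hence $\Delta_m\ge c\,r(R_m)$ for large $m$.

\emph{The bound.} We combine Le Cam's two-point argument with a random choice of the process, a device used for instance by Devroye \cite{dev}. Given $n$, let $m=m(n)$ be the smallest $m\ge m_0$ with $n_m\ge n$. Then $m(n)\to\infty$. For large $n$ we have $n_{m-1}<n$, so $2^m\le C\Psi(n)$. Thus $\Delta_m\ge2\delta_n$ for suitable constants in $\delta_n$.

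If $D\triangle D'=\{m\}$, the two values of $\theta$ differ by $\Delta_m$, so $T_n$ cannot be at distance less than $\delta_n$ from both. By (V3),
\[
Q_D\big[|T_n-\theta|\ge\delta_n\big]+Q_{D'}\big[|T_n-\theta|\ge\delta_n\big]\ge1-e^{-m}.
\]
Now let $D$ contain each index independently with probability $\frac12$. For all large $n$, the average of $P_{D,\Lambda}[|T_n-\theta|\ge\delta_n]$ over $D$ and $\Lambda$ is at least $\frac12(1-e^{-m(n)})$. This proves the first assertion. The distribution of $(D,\Lambda)$ does not depend on $n$, so the second follows from the reverse Fatou lemma.
\end{proof}

\subsection{Optimal Rates and the Bootstrap}

\begin{proof}[Proof of Theorem \ref{thm3}]
For $R\ge1$, divide $[-R,R]$ into $K=\lceil2R^2\rceil$ intervals $B_i$ of length at most $1/R$, and choose $x_i\in B_i$. With $O_R=\{x:|x|>R\}$, put
\[
h^R(x,y)=\sum_{i=1}^K\one_{B_i}(x)h(x_i,y)+\sum_{i=1}^K\one_{O_R}(x)h(x,x_i)\one_{B_i}(y).
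\]
Then $|h^R|\le1$ and
\begin{equation}\label{app}
|h(x,y)-h^R(x,y)|\le\omega(1/R)+\one_{O_R}(x)\one_{O_R}(y).
\end{equation}

\emph{Case (P).} Write $f_i=h(x_i,\cdot)$. The integral of the first sum in $h^R$ against $F_n\times F_n-F\times F$ equals
\[
\sum_iF_n(B_i)\,(F_n-F)f_i+(F_n-F)\Big(\sum_i\one_{B_i}Ff_i\Big),
\]
and the second sum gives an expression of the same form. Together with $\one_{O_R}$, these involve $2K+3$ functions bounded by $1$. Let $Z\le2$ be the largest value of $|F_nf-Ff|$ among them. By \eqref{app},
\[
\Big|\iint h\,dF_n\,dF_n-\theta\Big|\le4Z+2\omega(1/R)+F_n(O_R)^2+F(O_R)^2\le8Z+3r(R).
\]
The double integral differs from $U_n(h)$ by at most $2/n$. Take $R=\exp(c(\log n)^2)$ with $c$ small and apply Lemma \ref{max}. Small values of $n$ are absorbed in $C$.

\emph{Case (E).} The linear part of the Hoeffding decomposition is $O(n^{-1/2})$ in $L^2$. For the degenerate part, put $L_j=\exp(b2^{j\tau}/8)$ and fix an integer $I\ge0$ with $2^I\le n$. Write
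\[
h=h^{L_0}+\sum_{j=1}^I\big(h^{L_j}-h^{L_{j-1}}\big)+\big(h-h^{L_I}\big).
\]
Center each term in both variables with respect to $F$, and call the results $g_0,\dots,g_{I+1}$. Then $h_2=\sum_jg_j$. We define $U_n(g_j)$ by the same sum as before; symmetry is not needed.

By \eqref{app}, $|g_j(x,y)|\le8e_j(x)e_j(y)$, where $e_0=1$ and
\[
e_j=\sqrt{\omega(1/L_{j-1})}+F(O_{L_{j-1}})+\one_{O_{L_{j-1}}}\le3\qquad(j\ge1).
\]
For $j\ge1$, the mean $\mu_j=Fe_j$ satisfies $\mu_j^2\le8r(L_{j-1})$. In particular, the covariance inequality gives
\[
E|U_n(g_{I+1})|\le C\big(r(L_I)+1/n\big).
\]

For $j\le I$, we group the terms of the second moment by gaps, as Yoshihara \cite{yosh} does. Let $k_1,k_2,k_3$ be the successive gaps between the ordered values of $i_1,\dots,i_4$. Put $k=\max\{k_1,k_3\}$ and $\alpha(0)=1$. The function $g_j$ is a sum of $O(L_j^2)$ products of centered functions bounded by $2$. This gives the first of the following bounds, and the envelope $e_j$ gives the second:
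\[
\big|E\,g_j(X_{i_1},X_{i_2})g_j(X_{i_3},X_{i_4})\big|\le
\begin{cases}
CL_j^4\,\alpha(k),&k>2^j,\\
C\big(\mu_j^4+\alpha(k_1)+\alpha(k_2)+\alpha(k_3)\big),&k\le2^j.
\end{cases}
\]
In the first case $L_j^4\alpha(k)\le A\exp(-bk^\tau/2)$, and there are $O(n^2k)$ quadruples for each $k$. These terms sum to $O(n^2)$. The terms of the second case sum to $O(n^24^j\mu_j^4+n^22^j)$. Hence $\|U_n(g_j)\|_2\le C(2^j\mu_j^2+2^{j/2})/n$, and
\begin{equation}\label{deg}
E|U_n(h_2)|\le C\Big(\frac{2^{I/2}}n+\frac1n\sum_{j=0}^I2^jr(L_j)+r(L_I)\Big).
\end{equation}
Choose $I=\lfloor\log_2n\rfloor$. Since $r$ is nonincreasing, the claim follows with $c=b/8$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
(a) Here $r(R)$ is asymptotic to a positive multiple of $(\log R)^{-\nu}$. So \eqref{reg} holds, and $r(e^{c\Psi(n)})\asymp\Psi(n)^{-\nu}$ for every $c>0$. Theorem \ref{thm3} gives the upper bounds, and Theorem \ref{thm2} gives $\mathcal R_n\ge c\Psi(n)^{-\nu}$. Also $\mathcal R_n\ge cn^{-1/2}$, because for $h(x,y)=\frac12(\omega(|x|)+\omega(|y|))$ and iid $\{0,1\}$-valued data, the problem is to estimate a binomial proportion.

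(b) If $\tau\nu>\frac12$, choose $0<\lambda<1$ with $\lambda\tau\nu>\frac12$, and take $2^I\asymp n^\lambda$ in \eqref{deg}. This gives $E|U_n(h_2)|=o(n^{-1/2})$. The sequence $h_1(X_t)$ is bounded, centered and stationary, and its mixing coefficients decay faster than any power. It therefore satisfies Ibragimov's central limit theorem \cite{ibr}. If $\tau\nu<\frac12$, then $\sqrt n\,\delta_n\to\infty$, and the last statement of Theorem \ref{thm2} applies.

(c) Sufficiency follows from Theorem \ref{thm3}. Conversely, if $\mathcal R_n=O(n^{-c})$, Theorem \ref{thm2} gives $r(e^{C(\log n)^2})=O(n^{-c})$. The claim follows from the monotonicity of $r$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Let $T_n$ be the midpoint of $I_n$, or $0$ if $I_n$ is empty or unbounded. If $|T_n-\theta|\ge\delta_n$, then $\theta\notin I_n$ or $I_n$ has length at least $2\delta_n$. Now apply the last statement of Theorem \ref{thm2}, or Theorem \ref{thm1}(a).
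\end{proof}

\end{document}
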